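# Prediction with Corrupted Data: An Additive Cost for Every Learnable Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction from i.i.d. examples, of which an adaptive adversary replaces an unknown number $C$. With finitely many experts, this is known to add only $O(C)$ to the regret. We prove that the cost is additive in every distribution-free learning problem with a bounded loss. Any batch learner with excess risk $r(n)$ on clean data can be turned into an online algorithm with pseudo regret $O(1+\sum_{n\le T}r(n)+C)$, with a universal constant. We assume no uniform convergence, convexity or worst-case regret bound. For realizable classification with VC dimension $d$, this gives the optimal $O(d\log(eT/d)+C)$ mistakes when both features and labels are corrupted. The result depends on the adversary not seeing the future: on a problem with rate $d/n$, foresight raises the regret to $\Omega(\min\{T,dC\})$.

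## 1 Introduction

A learner facing i.i.d. examples can often do much better than one that must handle arbitrary sequences. With $N$ experts and a gap $\Delta$ between the best two, the regret falls from $\sqrt{T\log N}$ to $\log(N)/\Delta$. For thresholds on the line, it falls from linear to logarithmic. The corrupted stochastic model of Lykouris et al. (2018) asks how much of this advantage remains when an adversary tampers with part of the data.

Amir et al. (2020) answered this question for experts. They showed that multiplicative weights with decreasing step sizes has pseudo regret $O(\log(N)/\Delta+C)$ without knowing the corruption level $C$, a result later refined by Ito (2021). Additive bounds are also known for bandits (Gupta et al., 2019; Zimmert and Seldin, 2021). There are general reductions as well, but they start from an algorithm that is already robust for known $C$ (Wei et al., 2022), or from one that solves the adversarial problem (Dann et al., 2023). Under full information, robustness can also be derived from uniform convergence. However, a learnable problem may have linear adversarial regret, and it need not satisfy uniform convergence (Shalev-Shwartz et al., 2010; Alon et al., 2021).

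In this work we ask whether learnability from clean data is enough, and we show that it is. Given any distribution-free learner with excess risk $r(n)$, we construct an algorithm whose expected pseudo regret is
$$
O\Big(1+\sum_{n=1}^T r(n)+C\Big).
$$
The sum is the guarantee obtained by retraining the given learner after every round of an uncorrupted stream. The hidden constant is the same for all problems, and the algorithm knows none of $C$, $T$ and $r$. To our knowledge, no earlier reduction from clean learning has an additive corruption term in this generality.

Two other lines of work are close to ours. Blanc et al. (2022) and Blanc and Valiant (2025) use subsampling to reduce adaptive corruption of a batch to oblivious corruption. Their adversary sees the whole sample, and the sample size grows polynomially in $n$ and in the logarithm of the domain size, so rates are not preserved. For VC classes, Wu and Szpankowski (2026) construct sequential covers of log-size $O(d\log T)$. These handle adversarial labels, but their guarantee assumes i.i.d. features.

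Our algorithm applies bagging (Breiman, 1996) to one block of examples, and then makes a single multiplicative weights update on the next block. A resample misses all $C$ corrupted examples with probability $2^{-C}$. Looking for a clean subsample is an old idea (Fischler and Bolles, 1981; Kearns and Li, 1993), but selecting among $2^C$ candidates normally costs $\sqrt{CT}$. Our key lemma shows that in a learnable problem it costs only $O(C)$ beyond the clean rate. The lemma is a PAC-Bayes inequality (McAllester, 1999; Catoni, 2007) with a constant step size, which usually calls for a Bernstein-type condition (van Erven et al., 2015). We replace that condition by a bound on how much the empirical minimum underestimates the best risk. A second application of the lemma handles the fact that the adversary also chooses which clean examples to remove.

The analysis uses the order of the data, and this is necessary. We exhibit a problem on which an adversary who sees the stream in advance causes regret $\Omega(d)$ per corruption, for arbitrarily large $d$.

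## 2 Preliminaries

### 2.1 Problem setup

A learning problem consists of an action set $\mathcal A$, an example set $\mathcal Z$ and a loss $\ell:\mathcal A\times\mathcal Z\to[0,1]$. For a distribution $p$ over actions, let $\ell(p,z)=\mathbb E_{a\sim p}\ell(a,z)$. Given a distribution $P$ on $\mathcal Z$, write
$$
L(p)=\mathbb E_{z\sim P}\,\ell(p,z),\qquad L^\star=\inf_{a\in\mathcal A}L(a),\qquad \mathcal E(p)=L(p)-L^\star .
$$
In the experts problem, $\mathcal A=[N]$ and $\mathcal Z=[0,1]^N$. In classification, an action is a predictor and an example is a labeled point. We assume that all maps and infima below are measurable, which is automatic for countable $\mathcal A$ and $\mathcal Z$. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

Round $t=1,\dots,T$ proceeds as follows:

1. The learner chooses a distribution $p_t$ over actions.
2. An example $z_t\sim P$ is drawn, independently of everything so far.
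3. The adversary, who knows $P$, the algorithm and the whole history including $p_t$ and $z_t$, chooses $\tilde z_t\in\mathcal Z$. The learner sees only $\tilde z_t$.

The pseudo regret and the corruption level are
$$
\overline{\mathcal R}_T=\sum_{t=1}^T\mathcal E(p_t),\qquad C=\mathbb E\,\big|\{t\le T:\tilde z_t\ne z_t\}\big| .
$$
Thus $C$ counts rounds. Amir et al. (2020) sum the magnitudes of the changes instead. Proposition 10 shows that our general theorem would be false for that measure.

A family $\mathcal P$ of distributions is *distribution-free* if, for every $P\in\mathcal P$, every $n$ and almost every sample from $P^n$, all distributions supported on the sample belong to $\mathcal P$. The family of all distributions has this property. So does the realizable family $\{P:\inf_{h\in\mathcal H}L(h)=0\}$ for any $\mathcal H\subseteq\mathcal A$. Our benchmark is the best action in $\mathcal A$. The setup therefore covers agnostic learning with randomized outputs and improper realizable learning, but not agnostic learning against a class smaller than $\mathcal A$.

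A *base learner* $A$ maps each finite list of examples to a distribution over actions. It has *rate* $r$ on $\mathcal P$ if
$$
\mathbb E\,\mathcal E\big(A(z_1,\dots,z_n)\big)\le r(n)\qquad\text{for all }P\in\mathcal P,\ n\ge0,
$$
where the $z_i$ are i.i.d. from $P$. We take $r$ to be nonincreasing with values in $[0,1]$. This loses no generality, since $A$ may ignore examples.

### 2.2 Bagged multiplicative weights

For a list $U=(u_1,\dots,u_n)$ and $I\subseteq[n]$, let $U_I$ be the sublist indexed by $I$. For nonnegative integers $M=(M_1,\dots,M_n)$, let $A(U,M)$ be the output of $A$ on a list with $M_i$ copies of $u_i$, averaged over all orderings. Define
$$
\mathrm{Bag}(U)=\mathbb E_M\,A(U,M),\qquad M_i\text{ i.i.d. with }\Pr(M_i=k)=2^{-k-1},\ k\ge 0. \tag{1}
$$

The algorithm plays arbitrarily in the first $512$ rounds. For $n=2^7,2^8,\dots$, *epoch $n$* consists of rounds $2n+1,\dots,4n$. Let $\tilde x_1,\dots,\tilde x_n$ and $\tilde y_1,\dots,\tilde y_n$ be the examples observed in its first and second halves. With $\eta=1/40$, the algorithm forms
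$$
\pi=\mathrm{Bag}(\tilde x_1,\dots,\tilde x_n),\qquad
p(da)\ \propto\ \exp\Big(-\eta\sum_{i=1}^n\ell(a,\tilde y_i)\Big)\,\pi(da), \tag{2}
$$
and plays $p$ in rounds $4n+1,\dots,8n$. The mixture in (1) is exact, and we make no claim of computational efficiency.

## 3 Main Results

We first compare the algorithm with an oracle that knows which examples are corrupted. We then prove the general bound, derive some consequences, and examine its assumptions.

### 3.1 A warm-up comparison on a single epoch

Fix an epoch, and let $X=(x_1,\dots,x_n)$ and $(y_1,\dots,y_n)$ be the clean examples of its two halves. Let $B,B'\subseteq[n]$ be the corrupted positions in these halves. The oracle discards the corrupted examples of the first half and outputs
$$
q=\mathrm{Bag}(X_{[n]\setminus B}).
$$

**Observation 1.** *As measures, $q\le 2^{|B|}\pi$. In particular, $\mathrm{KL}(q\|\pi)\le|B|\log2$.*

*Proof.* In the mixture defining $\pi$, the event that $M_i=0$ for all $i\in B$ has probability $2^{-|B|}$. Conditioned on this event, the mixture is $q$. ∎

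**Observation 2.** *The distribution $p$ in (2) satisfies*
$$
\sum_{i=1}^n\ell(p,y_i)+\frac{\mathrm{KL}(p\|\pi)}\eta\ \le\ \sum_{i=1}^n\ell(q,y_i)+28|B|+2|B'| .
$$

*Proof.* The distribution $p$ minimizes $\sum_i\ell(\cdot,\tilde y_i)+\mathrm{KL}(\cdot\|\pi)/\eta$. Compare it with $q$, using Observation 1 and $40\log 2\le28$. Replacing the $\tilde y_i$ by the $y_i$ changes each side by at most $|B'|$. ∎

So the corruption is additive on the sample. Two difficulties remain. First, the empirical loss of $p$ must control its risk, although the step size does not decrease with $n$. Second, the oracle itself might be poor. The set $B$ depends on the data, so $X_{[n]\setminus B}$ is not i.i.d. and the guarantee of $A$ does not apply to it.

### 3.2 General analysis

Our main result is the following.

**Theorem 3.** *Let $A$ have rate $r$ on a distribution-free family $\mathcal P$. For every $P\in\mathcal P$, every adversary and every $T$, algorithm (2) satisfies*
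$$
\mathbb E\,\overline{\mathcal R}_T=O\Big(1+\sum_{n=1}^T r(n)+C\Big).
$$

The linear dependence on $C$ is necessary. An adversary who replaces the first $C$ examples by a fixed one forces a worst-case regret of at least $C\cdot\inf_p\sup_{P\in\mathcal P}\mathcal E(p)$.

The clean term can also be compared with any online algorithm whose regret on $\mathcal P$ is at most a nondecreasing function $R(T)$. Averaging its predictions gives a base learner with $r(n)\le R(n)/n$. A polynomial bound $R(T)=bT^\alpha$ with $\alpha>0$ thus becomes $O(1+R(T)/\alpha+C)$. For a more slowly growing $R$, this argument may lose a factor of $\log T$ on $R(T)$, and it loses nothing on $C$.

The proof uses three lemmas. For a list $U$, let $\Phi(U)=\inf_a\sum_i\ell(a,u_i)$, and define
$$
G(m)=mL^\star-\mathbb E\,\Phi(z_1,\dots,z_m)\in[0,m]
$$
for i.i.d. $z_i\sim P$. This is the amount by which the empirical minimum is optimistic. The first lemma is the key one.

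**Lemma 4.** *Let $z_1,\dots,z_n$ be i.i.d. from any $P$, let $m=\lceil n/8\rceil$, and let $\pi$ be a fixed distribution over actions. Every distribution $\rho$ over actions, depending arbitrarily on the sample, satisfies*
$$
(n-4m)\,\mathbb E\,\mathcal E(\rho)\le\mathbb E\Big[\sum_{i=1}^n\big(\ell(\rho,z_i)-L^\star\big)+\frac{\mathrm{KL}(\rho\|\pi)}\eta\Big]+4G(m).
$$

The second lemma converts the i.i.d. guarantee of $A$ into a guarantee on each fixed list. Define the leave-one-out regret of a list $U$ of length $n$ by
$$
\mathrm{loo}(U)=\sum_{i=1}^n\ell\big(\mathrm{Bag}(U_{[n]\setminus\{i\}}),u_i\big)-\Phi(U).
$$
Since $\Pr(M_i=0)=1/2$, we equivalently have
$$
\mathrm{loo}(U)+\Phi(U)=\mathbb E_M\sum_{i=1}^n 2\cdot\mathbf 1\{M_i=0\}\,\ell\big(A(U,M),u_i\big). \tag{3}
$$

**Lemma 5.** *Let $\bar r(n)=\sum_{k\ge0}\binom{n+k}k2^{-n-k-1}r(k)$. This function is nonincreasing, and $\sum_{n=0}^T\bar r(n)\le\sum_{n=0}^Tr(n)$ for all $T$. If $A$ has rate $r$ on all distributions supported on a list $U$ of length $n$, then*
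$$
\mathrm{loo}(U)\le10\,n\,\bar r(n).
$$

Dughmi et al. (2025) ask whether agnostic leave-one-out learning is as easy as i.i.d. learning. Lemma 5 shows that it is when the benchmark is the best available action.

The third lemma controls the oracle. For an i.i.d. list $Z$ of length $m$, set
$$
\Lambda(m)=\mathbb E\max_{I\subseteq[m]}\big\{\mathrm{loo}(Z_I)-(m-|I|)\big\},\qquad
\bar\Lambda(n)=\max_{n/64\le m\le n}\Lambda(m).
$$
Each leave-one-out loss on $Z$ has expectation at least $L^\star$. Taking $I=[m]$ therefore gives
$$
G(m)\le\Lambda(m). \tag{4}
$$

**Lemma 6.** *Let $n$ be a positive multiple of $128$, let $X\sim P^n$, and let $B\subseteq[n]$ be a random set that depends arbitrarily on $X$. Then $q=\mathrm{Bag}(X_{[n]\setminus B})$ satisfies*
$$
n\,\mathbb E\,\mathcal E(q)=O\big(\bar\Lambda(n)+\mathbb E|B|+ne^{-n/32}\big).
$$

Lemmas 5 and 6 are proved in Section 4. We now derive the theorem, and then prove Lemma 4.

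*Proof of Theorem 3.* Fix an epoch that ends by round $T$, and condition on the history up to the end of its first half. This fixes $\pi$ and $q$, while $y_1,\dots,y_n$ remain i.i.d. from $P$. This is the only step that requires the adversary not to see the future. Lemma 4 and Observation 2 give
$$
\frac n2\,\mathbb E\,\mathcal E(p)\le n\,\mathbb E\,\mathcal E(q)+28\,\mathbb E|B|+2\,\mathbb E|B'|+4G(n/8).
$$
Let $C_n=\mathbb E|B|+\mathbb E|B'|$. By (4) and Lemma 6,
$$
n\,\mathbb E\,\mathcal E(p)=O\big(\bar\Lambda(n)+C_n+ne^{-n/32}\big). \tag{5}
$$
The distribution $p$ is played at most $4n$ times. The epochs are disjoint, so $\sum_nC_n\le C$. Hence, for every $P$ and every base learner,
$$
\mathbb E\,\overline{\mathcal R}_T=O\Big(1+\sum_{j\ge7:\,2^j\le T}\bar\Lambda(2^j)+C\Big). \tag{6}
$$

Now let $P\in\mathcal P$. Because $\mathcal P$ is distribution-free, Lemma 5 almost surely applies to every sublist of $Z\sim P^m$. If $|I|\ge m/2$, it gives $\mathrm{loo}(Z_I)\le10m\,\bar r(\lceil m/2\rceil)$. If $|I|<m/2$, then $\mathrm{loo}(Z_I)\le|I|\le m-|I|$. Consequently,
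$$
\bar\Lambda(n)\le10\,n\,\bar r(n/128). \tag{7}
$$
By monotonicity, $2^i\bar r(2^i)\le2\sum_{2^{i-1}<k\le2^i}\bar r(k)$. The sum in (6) is therefore $O(\sum_{k=0}^T\bar r(k))$, which is $O(1+\sum_{k=1}^Tr(k))$ by Lemma 5. ∎

To prove the key lemma, we replace each group of eight examples by one example of weight four. This doubles the variance while halving the total weight. Comparing processes through a soft maximum follows Chatterjee (2005). Here the spare factor of two absorbs all higher-order terms, so no error accumulates.

*Proof of Lemma 4.* For bounded $v:\mathcal A\to\mathbb R$, let $F(v)=\eta^{-1}\log\mathbb E_{a\sim\pi}e^{\eta v(a)}$. Fix $v$, and let $\nu\propto e^{\eta v}\pi$.

Suppose that the values of $u:\mathcal A\to\mathbb R$ lie in an interval of length $b$. The function $\psi(s)=\log\mathbb E_\nu e^{su}$ has $\psi''(s)=\mathrm{Var}_{\nu_s}(u)$, where $\nu_s\propto e^{su}\nu$. For $0\le s\le\eta$, the density $d\nu_s/d\nu$ lies in $[e^{-\eta b},e^{\eta b}]$. Since $\mathrm{Var}(u)=\min_c\mathbb E(u-c)^2$, the variances under $\nu_s$ and $\nu$ agree up to the same factors. Taylor's theorem applied to $F(v+u)-F(v)=\psi(\eta)/\eta$ gives
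$$
\frac\eta2e^{-\eta b}\,\mathrm{Var}_\nu(u)\le F(v+u)-F(v)-\mathbb E_\nu u\le\frac\eta2e^{\eta b}\,\mathrm{Var}_\nu(u). \tag{8}
$$

Let $\xi_z(a)=L(a)-\ell(a,z)\in[-1,1]$ and $\sigma^2=\mathbb E_z\mathrm{Var}_\nu(\xi_z)$. Each $\xi_z(a)$ has mean zero over $z\sim P$. By independence,
$$
\mathbb E\,\mathrm{Var}_\nu(\xi_{z_1}+\dots+\xi_{z_k})=k\sigma^2.
$$
For $k\le8$, two applications of (8) and the inequality $e^{24\eta}\le2$ give
$$
\mathbb E F\Big(v+\sum_{i=1}^k\xi_{z_i}\Big)-F(v)\le4\eta e^{16\eta}\sigma^2\le8\eta e^{-8\eta}\sigma^2\le\mathbb EF(v+4\xi_z)-F(v). \tag{9}
$$

Split the sample into $m$ groups of at most eight examples. Apply (9) to one group at a time, conditioning on the others. With fresh i.i.d. examples $z_1',\dots,z_m'$, we obtain
$$
\mathbb EF\Big(-4m\,\mathcal E+\sum_{i=1}^n\xi_{z_i}\Big)\le\mathbb EF\Big(-4m\,\mathcal E+4\sum_{i=1}^m\xi_{z_i'}\Big).
$$
The function on the right is $a\mapsto4\sum_i(L^\star-\ell(a,z_i'))$. Since $F(v)\le\sup_av(a)$, the right side is at most $4G(m)$. The function on the left is
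$$
a\mapsto(n-4m)\,\mathcal E(a)-\sum_{i=1}^n\big(\ell(a,z_i)-L^\star\big).
$$
The lemma now follows from the variational inequality $\mathbb E_\rho v\le F(v)+\mathrm{KL}(\rho\|\pi)/\eta$, which holds for all $\rho$ simultaneously. ∎

### 3.3 Consequences

**Corollary 7.** *Let $\mathcal H$ be a total or partial concept class of VC dimension $d$, with $1\le d\le T$. There is an algorithm that, for every realizable $P$, makes $O(d\log(eT/d)+C)$ expected mistakes on the observed sequence. The adversary may corrupt both features and labels.*

*Proof.* The one-inclusion predictor has expected error at most $\min\{1,d/(n+1)\}$ on every realizable distribution (Haussler et al., 1994; see Alon et al., 2021, for partial classes). In particular, $L^\star=0$. Apply Theorem 3. The expected loss on the observed sequence exceeds that on the clean sequence by at most $C$. ∎

Order $d\log T$ is necessary for some classes even when $C=0$ (Antos and Lugosi, 1998), so neither term can be improved in general.

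Inequality (6) also adapts to easy distributions. In particular, it recovers the bound of Amir et al. (2020) for our measure of corruption. The proof is in Section 4.3.

**Corollary 8.** *For $N\ge2$ experts with gap $\Delta>0$, algorithm (2) with empirical risk minimization as its base learner has expected pseudo regret $O(\log(N)/\Delta+C)$.*

A single epoch gives a batch result. Suppose that each of $2n$ examples is corrupted with probability at most $\varepsilon$ by an adversary who does not see later examples, as in the malicious noise model (Kearns and Li, 1993). A Chernoff bound gives $\bar r(k)\le r(\lfloor k/2\rfloor)+e^{-\Omega(k)}$. By (5) and (7), the excess risk is then $O(r(\lfloor cn\rfloor)+\varepsilon+e^{-cn})$ for an absolute constant $c>0$.

A worst-case guarantee can be added whenever one exists. For known $T$, the $(A,B)$-Prod rule of Sani et al. (2014) combines two online algorithms. On every sequence, its loss exceeds that of a designated one by $O(1)$ and that of the other by $O(\sqrt{T\log T})$. Running it on the observed losses with our algorithm designated adds at most $2C+O(1)$ to Theorem 3. It also retains the adversarial bound of the other algorithm, up to $O(\sqrt{T\log T})$.

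### 3.4 Gap between adaptive and clairvoyant adversaries

Call an adversary *clairvoyant* if it sees $z_1,\dots,z_T$ before choosing its corruptions, as in the nasty noise model of Bshouty et al. (2002). Against such an adversary, the cost of a corruption can grow with the complexity of the problem.

**Theorem 9.** *For all integers $d,T\ge1$, there are a finite learning problem and a distribution-free family $\mathcal P$, learnable at rate $\min\{1,d/(n+1)\}$, with the following property. For every integer $1\le C\le T$ and every algorithm, some $P\in\mathcal P$ and some clairvoyant adversary corrupting at most $C$ rounds force*
$$
\mathbb E\,\overline{\mathcal R}_T\ge\tfrac14\min\{T,dC\}.
$$

For example, take $C=d$ and $T=d^2$. Theorem 3 gives regret $O(d\log(2d))$ against every adaptive adversary, whereas a clairvoyant one forces $d^2/4$. A similar factor of $d$ arises in targeted poisoning (Hanneke et al., 2022), where the adversary knows the test point. In Theorem 9 the risk is measured on fresh examples.

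Two other features of the model are also needed.

**Proposition 10.**

*(a) For all integers $R,C\ge1$, there are a horizon $T$ and a family of two distributions, learnable at a rate with $\sum_{n\ge0}r(n)=R$, on which corruption level $C$ forces regret at least $RC/5$.*

*(b) For all $T$ and $0<\delta<1$, there is a distribution-free family of experts problems, with $r(n)=0$ for $n\ge1$, on which changing each loss by at most $\delta$ forces regret at least $T/4$.*

Both results are proved in Section 4.4.

## 4 Proofs

### 4.1 From i.i.d. learning to leave-one-out regret

*Proof of Lemma 5.* We have $\bar r(n)=\mathbb E\,r(M_1+\dots+M_{n+1})$, so $\bar r$ is nonincreasing. The matrix with entries $\binom{n+k}k2^{-n-k-1}$ is symmetric and stochastic. Hence $\sum_{n=0}^T\bar r(n)=\sum_kc_kr(k)$, where $0\le c_k\le1$ and $\sum_kc_k=T+1$. Since $r$ is nonincreasing, this is at most $\sum_{k=0}^Tr(k)$.

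For the main claim we use the Bayesian bootstrap of Rubin (1981). Let $W_1,\dots,W_n$ be independent exponential variables with mean one. Given $W$, let $M_i\sim\mathrm{Poisson}(W_i)$ independently. Then the $M_i$ have the law in (1), and $\mathbb E[W_i\mid M]=(M_i+1)/2$. Write $|W|$ and $|M|$ for the coordinate sums, and set
$$
\ell_i=\ell\big(A(U,M),u_i\big),\qquad \phi(w)=\inf_a\sum_iw_i\,\ell(a,u_i).
$$
The function $\phi$ is concave and Lipschitz.

Given $W$ and $|M|$, the shuffled input to $A$ is an i.i.d. sample from $\sum_iW_i\delta_{u_i}/|W|$. The guarantee of $A$ yields
$$
\mathbb E\sum_i\frac{M_i+1}2\,\ell_i=\mathbb E\sum_iW_i\ell_i\le\mathbb E\,\phi(W)+\mathbb E\big[|W|\,r(|M|)\big]. \tag{10}
$$
The last term equals
$$
\sum_{k\ge0}\binom{n+k-1}k2^{-n-k}\,\frac{n+k}2\,r(k)=n\,\bar r(n).
$$

We now separate the leave-one-out weights from the left side of (10). Let $v(0)=1/3$ and $v(k)=5(k+1)/9$ for $k\ge1$, and put $V_i=v(M_i)$. Then
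$$
\frac{M_i+1}2=\frac1{10}\cdot2\cdot\mathbf 1\{M_i=0\}+\frac9{10}V_i,\qquad\mathbb EV_i=1. \tag{11}
$$

We claim that $\mathbb E\phi(V)\ge\mathbb E\phi(W)$. Replacing one coordinate at a time, it suffices to show that $\mathbb Ef(V_1)\ge\mathbb Ef(W_1)$ for every concave Lipschitz $f$. The variable $K=\lfloor W_1/\log2\rfloor$ has the law of $M_1$. By memorylessness,
$$
\mathbb E[W_1\mid K]=y(K),\qquad y(k)=1+(k-1)\log2 .
$$
Direct comparison gives $y(k)<v(k)$ for $k\le1$ and $y(k)>v(k)$ for $k\ge2$. The sequence $v$ is increasing, and the right derivative $f'$ is nonincreasing. Thus, for every $k$,
$$
f(y(k))-f(v(k))\le f'(v(k))\big(y(k)-v(k)\big)\le f'(v(2))\big(y(k)-v(k)\big).
$$
At $k=K$ the right side has mean zero. Together with Jensen's inequality, this gives $\mathbb Ef(W_1)\le\mathbb Ef(y(K))\le\mathbb Ef(v(K))$, proving the claim.

Finally, $\sum_iV_i\ell_i\ge\phi(V)$ because $A(U,M)$ is a mixture of actions. Combining this with (3), (10) and (11),
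$$
\frac1{10}\big(\mathrm{loo}(U)+\Phi(U)\big)+\frac9{10}\,\mathbb E\phi(W)\le\mathbb E\phi(W)+n\,\bar r(n).
$$
Concavity gives $\mathbb E\phi(W)\le\phi(1,\dots,1)=\Phi(U)$, and the lemma follows. ∎

### 4.2 Adaptive deletions

*Proof of Lemma 6.* We find a validation set among the examples that bagging leaves out. Independently of $(X,B)$, draw $J\subseteq[n]$ by including each index independently with probability $1/4$. Set $M_i=0$ for $i\in J$. For $i\notin J$, draw $M_i$ independently with
$$
\Pr(M_i=0)=\tfrac13,\qquad\Pr(M_i=k)=\tfrac43\,2^{-k-1}\quad(k\ge1).
$$
Marginally, $M$ has the law in (1), and
$$
\Pr(i\in J\mid M)=\tfrac12\,\mathbf 1\{M_i=0\}. \tag{12}
$$

Let $M^B$ be $M$ with its coordinates in $B$ set to zero. Averaging over $M$, define
$$
\pi_J=\mathbb E[A(X,M)\mid X,J],\qquad q_J=\mathbb E[A(X,M^B)\mid X,B,J].
$$
The distribution $\pi_J$ does not depend on $X_J$. The argument of Observation 1 gives $q_J\le3^{|B|}\pi_J$. The average of $q_J$ over $J$ is $q$.

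Condition on $J$ and $X_{[n]\setminus J}$, and apply Lemma 4 to the sample $X_J$ with prior $\pi_J$. Writing $m_J=\lceil|J|/8\rceil$ and using $40\log3\le44$, we get
$$
\mathbb E\big[(|J|-4m_J)\,\mathcal E(q_J)\big]\le\mathbb E\sum_{i\in J}\ell(q_J,x_i)-\frac{nL^\star}4+44\,\mathbb E|B|+4\,\mathbb EG(m_J). \tag{13}
$$

Consider the sum in (13), conditionally on $(X,B)$. The indices in $B$ contribute at most $|B|/4$. By (3) and (12), the other indices contribute exactly
$$
\tfrac14\big(\mathrm{loo}(X_{[n]\setminus B})+\Phi(X_{[n]\setminus B})\big).
$$
Losses are nonnegative, so $\mathbb E\,\Phi(X_{[n]\setminus B})\le\mathbb E\,\Phi(X)\le nL^\star$. The definition of $\Lambda$ gives $\mathbb E\,\mathrm{loo}(X_{[n]\setminus B})\le\Lambda(n)+\mathbb E|B|$. The first two terms on the right of (13) therefore sum to at most $\Lambda(n)/4+\mathbb E|B|/2$.

It remains to handle the size of $J$. We always have $|J|-4m_J\ge|J|/2-4$, and $n\ge128$.

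- If $|J|\ge n/8$, then $|J|-4m_J\ge n/32$, and $G(m_J)\le\bar\Lambda(n)$ by (4).
- Otherwise, $|J|-4m_J\ge-n/32$ and $G(m_J)\le m_J\le n/64$. By a Chernoff bound, this case has probability at most $e^{-n/32}$.

Since $0\le\mathcal E\le1$, inequality (13) now gives
$$
\frac n{32}\,\mathbb E\,\mathcal E(q)\le5\bar\Lambda(n)+45\,\mathbb E|B|+\frac n8e^{-n/32}.\qquad∎
$$

### 4.3 Experts with a gap

*Proof of Corollary 8.* Empirical risk minimization has rate $O(\sqrt{\log(N)/n})$ on all distributions. Since $n\bar r(n)\le\sum_{k=0}^nr(k)$, Lemma 5 gives an absolute constant $c_1$ such that every list $U$ of length at most $m$ satisfies
$$
\mathrm{loo}(U)\le c_1\sqrt{m\log N}. \tag{14}
$$
Let $m_0=c_2\log(N)/\Delta^2$ for a large absolute constant $c_2$, and consider $\Lambda(m)$ for $m\ge m_0$. By (14), the sets $I$ with $m-|I|\ge\Delta m/4$ contribute nonpositive values to the maximum.

Let $a^\star$ be the best expert and $g_{a,i}=\ell(a,z_i)-\ell(a^\star,z_i)$. By Hoeffding's inequality, with probability at least $1-Ne^{-m\Delta^2/8}$ we have $\sum_{i\le m}g_{a,i}\ge\Delta m/2$ for all $a\ne a^\star$. Fix such a sample and a set $I$ with $m-|I|<\Delta m/4$. Then
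$$
D_a:=\sum_{i\in I}g_{a,i}\in[\Delta m/4,\,m]\qquad(a\ne a^\star).
$$
Let $\hat a$ be the expert selected on the resample of $Z_I$. By (3),
$$
\mathrm{loo}(Z_I)=\sum_{a\ne a^\star}\mathbb E\big[\mathbf 1\{\hat a=a\}\,Y_a\big],\qquad Y_a=\sum_{i\in I}2\cdot\mathbf 1\{M_i=0\}\,g_{a,i}.
$$
The event $\hat a=a$ requires $\sum_{i\in I}M_ig_{a,i}\le0$. The $M_i$ are independent and sub-exponential with mean one. Bernstein's inequality therefore bounds the probability of this event by $e^{-cD_a^2/m}$, for an absolute $c>0$.

Also, $\mathbb EY_a^2\le D_a^2+m$. By Cauchy–Schwarz, each summand is $O(\sqrt m\,e^{-c'\Delta^2m})$ for an absolute $c'>0$. On the exceptional samples we use (14). Taking $c_2$ large enough to absorb the factors of $N$, we obtain
$$
\Lambda(m)=O\big(\sqrt{m\log N}\,e^{-m/m_0}\big).
$$
By (14), this also holds for $m<m_0$. The sum in (6) is thus $O(\sqrt{m_0\log N})=O(\log(N)/\Delta)$. ∎

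### 4.4 Lower bounds

*Proof of Theorem 9.* Choose $D\ge d$ with $T2^{T-D}\le1/25$. Let $\mathcal Z=\mathbb F_2^{2D}$ carry a nondegenerate alternating bilinear form. A set is *isotropic* if its elements are pairwise orthogonal. Every isotropic set lies in a *Lagrangian* subspace, that is, a subspace $S=S^\perp$, which has dimension $D$. By Witt's theorem, the isometries act transitively on linearly independent isotropic tuples of any given length.

The actions are the $d$-dimensional subspaces $a$, with loss $\ell(a,z)=\mathbf 1\{z\notin a^\perp\}$. Let $\mathcal P$ consist of the distributions with isotropic support. This family is distribution-free, and $L^\star=0$ on it.

*The clean rate.* If the sample spans at least $d$ dimensions, output a $d$-dimensional subspace of its span. This has zero risk. Otherwise, output an isotropic $d$-dimensional subspace containing the sample. An error on $z_{n+1}$ requires that $z_1,\dots,z_{n+1}$ have rank at most $d$ and that $z_{n+1}$ lie outside the span of the others. In a list of rank at most $d$, at most $d$ vectors have the latter property. By exchangeability, the expected risk is at most $d/(n+1)$.

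*The adversary.* Let $P$ be uniform on a uniformly random Lagrangian $S$. Condition on $z_1,\dots,z_T$ being linearly independent. This changes the law of the experiment by at most $2^{T-D}$ in total variation. The adversary chooses a uniformly random $B\subseteq[T]$ of size $C$. It keeps $(z_t)_{t\notin B}$, and completes these vectors uniformly at random to a linearly independent isotropic tuple $\tilde z=(\tilde z_1,\dots,\tilde z_T)$.

Given $B$, the law of $\tilde z$ is invariant under isometries and is therefore uniform. Hence $\tilde z$ is independent of $B$, and so is an action $a$ drawn from $p_t$. Let $K=\mathrm{span}\{\tilde z_s:s\notin B\}$. If $a\subseteq\mathrm{span}(\tilde z)$, then expanding its vectors in the basis $\tilde z$ uses at least $d$ indices. The inclusion $a\subseteq K$ requires all these indices to avoid $B$. Consequently,
$$
\Pr(a\subseteq K)\le(1-C/T)^d\le e^{-dC/T}.
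$$

Given $(\tilde z,B,a)$, the subspace $S$ is uniform among the Lagrangians containing $K$. Equivalently, $S/K$ is a uniform Lagrangian of $K^\perp/K$. With $k=\dim K$, a fixed vector outside $K$ therefore lies in $S$ with probability at most
$$
\frac{2^{D-k}-1}{2^{2(D-k)}-1}\le2^{T-D}.
$$
If $a\not\subseteq S=S^\perp$, then some vector of $a$ is orthogonal to only half of $S$, so $L(a)\ge1/2$. Summing over rounds and removing the conditioning gives
$$
\mathbb E\,\overline{\mathcal R}_T\ge\frac T2\big(1-e^{-dC/T}\big)-\frac32\,T2^{T-D}\ge\frac14\min\{T,dC\},
$$
where we used $1-e^{-x}\ge(1-e^{-1})\min\{1,x\}$. Some fixed $S$ attains this bound. ∎

*Proof of Proposition 10.* (a) Set $\Delta=1/(4RC)$, $\gamma=\Delta/R$ and $T=4R^2C^2$. An example is a pair $(b,s)\in\{0,1\}\times\{0,1,\bot\}$, and action $a\in\{0,1\}$ has loss $\mathbf 1\{a\ne b\}$. Under $P_\theta$, for $\theta\in\{0,1\}$, we have $b=\theta$ with probability $(1+\Delta)/2$. Independently, $s=\theta$ with probability $\gamma$, and $s=\bot$ otherwise. Playing $\theta$ once it is revealed gives the rate $r(n)=\Delta(1-\gamma)^n$, whose sum is $R$.

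The adversary changes each $\bot$ to $1-\theta$ with probability $\gamma/(1-\gamma)$. The corruption level is $\gamma T=C$, and $s$ now carries no information about $\theta$. The two laws of the observed sequence have KL divergence $T\Delta\log\frac{1+\Delta}{1-\Delta}\le2/3$. By Pinsker's inequality, for uniform $\theta$ each action is wrong with probability at least $1/5$. The expected regret is at least $\Delta T/5=RC/5$.

(b) Take $N=2^T$ experts. Let $\mathcal P$ consist of the distributions under which one expert always has loss $0$ and all others always have loss at least $\delta$. This family is distribution-free, and one example identifies the best expert.

Choose the best expert uniformly, and let all other losses be independent and uniform on $\{\delta,1\}$. The adversary replaces every $\delta$ by $0$. Before round $t$, the best expert is uniformly distributed among those whose observed losses are all zero. The learner selects it with probability at most
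$$
\mathbb E\,\frac1{1+\mathrm{Bin}(N-1,2^{1-t})}\le\frac{2^{t-1}}N\le\frac12 .
$$
Every other expert has excess risk at least $1/2$, so the expected regret is at least $T/4$. ∎
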